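\documentclass[11pt,letterpaper]{article}

\usepackage[scale=0.8,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{enumitem}

\newcommand{\Natural}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\innprod}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\DeclareMathOperator{\Fix}{Fix}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{An Elementary Convergence Analysis\\ of Online Learning with
  Generalized Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Slavakis, Kopsinis, Theodoridis,
and McLaughlin on the Adaptive Projection-based Generalized Thresholding
(APGT) algorithm. The theorem has one asymptotic part and two finite-time
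parts. First, the asymptotic part is proved, under its original hypotheses,
by expanding two squares and summing over time. No subgradient calculus,
operator class, or demiclosedness argument is needed. Second, an example in
the plane shows that the two finite-time parts are false as originally
stated. Third, they are shown to hold, with the original constants, once a
time index is shifted by one, or under a condition on the final
thresholding step. All of the positive results come from the same
telescoping sum.
\end{abstract}

\section{Introduction}\label{sec:intro}

An online method for sparse signal recovery has two jobs at every time
instant: to move its estimate toward the newest data, and to suppress the
small components of that estimate. The \textit{Adaptive Projection-based
Generalized Thresholding (APGT)} algorithm of Slavakis, Kopsinis,
Theodoridis, and McLaughlin \cite{SKTM} does the first by averaging
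projections onto hyperslabs. It does the second by a \textit{Generalized
Thresholding (GT)} mapping, which retains the $K$ largest components and
shrinks the others by an almost arbitrary rule.

The main result, \cite[Thm.~1]{SKTM}, has three parts.\footnote{All
numbering, and all comments on \cite{SKTM}, refer to its arXiv version.}
Parts 1 and 2 assert that the distance to certain feasible sets does not
increase over one or several steps. Part 3 asserts that the estimates
approach the hyperslabs, that they have cluster points, and that these are
$K$-sparse. The proof in \cite[Apps.~C and D]{SKTM}, the only one known to
us, is operator theoretic. It constructs auxiliary convex losses, computes
their subgradients, and identifies the data step with a relaxed subgradient
projection. It then shows that a GT mapping $T$ is attracting partially
quasi-nonexpansive and, by a case analysis on the limit inferior of a
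sequence of index sets, that $I-T$ is demiclosed at $\bm{0}$. Finally, two
residuals are shown to vanish, so that demiclosedness applies along a
subsequence of the intermediate points.

The present paper makes two contributions. The first is a proof that needs
none of these constructions. For a suitable reference point, thresholding
lowers the squared distance to that point by \textit{exactly} the energy
$\norm{\bm{x}}^2-\norm{T(\bm{x})}^2$ it removes, so the total energy
removed is finite. On the other hand, whenever the output has $K+1$
components of magnitude at least $\epsilon$, one of them has been shrunk,
and at least a fixed amount of energy has been removed. This can happen
only finitely often, and so every cluster point is $K$-sparse.

The second contribution is a correction. \textit{Parts 1 and 2 are false as
stated in \cite{SKTM}}, so the theorem cannot be proved verbatim. They use
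the $K$ largest components of the current estimate, whereas thresholding
protects those of the next one. We prove Part 3 with no change of
hypotheses, and Parts 1 and 2 with this mismatch repaired and their
constants intact.

Section~\ref{sec:problem} fixes the setting and discusses earlier work.
Section~\ref{sec:GT} defines the GT mapping, and Section~\ref{sec:algo}
states the algorithm and the theorem. The counterexample is in
Section~\ref{sec:example}. The complete proof occupies
Apps.~\ref{app:GT} and~\ref{app:proof}, and invokes no result of
\cite{SKTM}.

\section{Problem Statement and Related Work}\label{sec:problem}

Let $\Natural\coloneqq\{0,1,\ldots\}$ and
$\overline{j_1,j_2}\coloneqq\{j_1,\ldots,j_2\}$. We work in $\Real^L$ with
its standard inner product and norm. A vector is \textit{$K$-sparse} if at
most $K$ of its components are nonzero. An intersection of no sets is
understood to be $\Real^L$.

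An unknown sparse $\bm{a}_*\in\Real^L$ is observed through a stream of
pairs $(\bm{u}_n,y_n)$, where $\bm{u}_n\neq\bm{0}$ and $y_n$ is a possibly
noisy value of $\innprod{\bm{u}_n}{\bm{a}_*}$. With a tolerance
$\epsilon_n\geq0$, each pair determines the \textit{hyperslab}
\begin{equation*}
S_n\coloneqq\bigl\{\bm{a}\in\Real^L:
|\innprod{\bm{u}_n}{\bm{a}}-y_n|\leq\epsilon_n\bigr\}.
\end{equation*}

For a nonempty closed convex set $C$, let $P_C(\bm{a})$ be its point
nearest to $\bm{a}$, and let
$d(\bm{a},C)\coloneqq\norm{P_C(\bm{a})-\bm{a}}$. The only property of
projections that we use is
\begin{equation}\label{eq:obtuse}
\innprod{P_C(\bm{a})-\bm{a}}{\bm{v}-\bm{a}}\geq d^2(\bm{a},C),
\quad\forall\bm{v}\in C.
\end{equation}
Indeed, with $\bm{p}\coloneqq P_C(\bm{a})$, the function
$t\mapsto\norm{\bm{p}+t(\bm{v}-\bm{p})-\bm{a}}^2$ attains its minimum over
$[0,1]$ at $0$. Hence $\innprod{\bm{p}-\bm{a}}{\bm{v}-\bm{p}}\geq0$, which
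is \eqref{eq:obtuse}.

Extrapolated averages of projections go back to Pierra \cite{Pierra} and
were developed by Combettes \cite{Combettes}. Our estimate \eqref{eq:data}
for the data step is the classical one for such methods, and summing
decrements of a squared distance is the standard Fej\'er monotonicity
argument \cite[Ch.~5]{BC}. Online versions with convex constraints are
treated in \cite{YO,SY}, and applied to sparse recovery in \cite{KST}. It
is well known that hard thresholding can increase the distance to a sparse
vector; see Shen and Li \cite{ShenLi}. Section~\ref{sec:example} exhibits
this effect within an APGT step.

Later work on non-convex constraints includes the local convergence
theorems of Tam \cite{Tam} and of Dao and Tam \cite{DaoTam}, and the global
ones of Zaslavski \cite{Zaslavski}. The last of these bounds the number of
large steps by charging each a fixed decrease in distance, the same
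principle that we use for cluster points. These results concern a fixed
finite family of continuous mappings. They do not cover the APGT, whose
hyperslabs change indefinitely and whose shrinkage rule may be
discontinuous.

\section{The Generalized Thresholding (GT) Mapping}\label{sec:GT}

Fix $K\in\overline{1,L-1}$.

\begin{definition}[Leading indices and their subspace]
Given $\bm{x}\in\Real^L$, rank the indices $l$ by decreasing $|x_l|$,
placing the smaller index first in a tie. Let $J_{\bm{x}}$ consist of the
first $K$ indices. For $J\subset\overline{1,L}$, let $M_J$ be the subspace
of vectors that vanish outside $J$. Thus $\bigcup_{|J|=K}M_J$ is the set of
$K$-sparse vectors.
\end{definition}

\begin{definition}[GT mapping]\label{def:GT}
A mapping $T:\Real^L\to\Real^L$ is a \textit{GT mapping} if there are
numbers $\delta(\epsilon)>0$, one for each $\epsilon>0$, such that every
$\bm{x}$ and $\bm{z}\coloneqq T(\bm{x})$ satisfy
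\begin{subequations}
\begin{alignat}{2}
z_l&=x_l, &\quad&\text{if } l\in J_{\bm{x}},\label{eq:keep}\\
|z_l|&\leq|x_l|, &&\text{if } l\notin J_{\bm{x}},\label{eq:shrink}\\
|z_l|&\leq|x_l|-\delta(\epsilon), &&\text{if } l\notin J_{\bm{x}}
\text{ and } |x_l|\geq\epsilon.\label{eq:strict}
\end{alignat}
\end{subequations}
\end{definition}

Every mapping $T_{\text{GT}}^{(K)}$ of \cite[Def.~3]{SKTM} is of this kind.
That definition asks for \eqref{eq:strict} only for small $\epsilon$, but a
$\delta$ that serves one $\epsilon$ serves all larger ones. It also asks
that $x_lz_l\geq0$, which we do not need. The basic example is \textit{hard
thresholding}, where $z_l=0$ outside $J_{\bm{x}}$ and
$\delta(\epsilon)=\epsilon$.

\section{The APGT Algorithm and Its Properties}\label{sec:algo}

\begin{algo}[APGT \cite{SKTM}]\label{algo}
Fix a GT mapping $T$, an integer $q\geq1$, a number
$\varepsilon'\in(0,1]$, and $\bm{a}_0\in\Real^L$. For each $n\in\Natural$,
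proceed as follows.
\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item Form the window $\mathcal{J}_n\coloneqq\overline{\max\{0,n-q+1\},n}$
  and the set of \textit{active} indices
  $\mathcal{I}_n\coloneqq\{i\in\mathcal{J}_n:\bm{a}_n\notin S_i\}$.
\item If $\mathcal{I}_n=\emptyset$, put $\bm{b}_n\coloneqq\bm{a}_n$.
  Otherwise, compute
  \begin{equation*}
  \bm{g}_n\coloneqq\frac{1}{|\mathcal{I}_n|}\sum_{i\in\mathcal{I}_n}
  \bigl(P_{S_i}(\bm{a}_n)-\bm{a}_n\bigr),\qquad
  D_n\coloneqq\frac{1}{|\mathcal{I}_n|}\sum_{i\in\mathcal{I}_n}
  d^2(\bm{a}_n,S_i).
  \end{equation*}
  Let $\mathcal{M}_n\coloneqq D_n/\norm{\bm{g}_n}^2$ if
  $\bm{g}_n\neq\bm{0}$, and $\mathcal{M}_n\coloneqq1$ otherwise. Pick
  $\mu_n\in[\varepsilon'\mathcal{M}_n,(2-\varepsilon')\mathcal{M}_n]$, and
  put $\bm{b}_n\coloneqq\bm{a}_n+\mu_n\bm{g}_n$.
\item Put $\bm{a}_{n+1}\coloneqq T(\bm{b}_n)$.
\end{enumerate}
\end{algo}

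Write $\rho_n\coloneqq\max\{d(\bm{a}_n,S_j):j\in\mathcal{J}_n\}$, and
define the closed convex sets
\begin{equation*}
\Omega_n\coloneqq M_{J_{\bm{a}_n}}\cap\bigcap_{i\in\mathcal{I}_n}S_i,
\qquad
\Omega_n^+\coloneqq M_{J_{\bm{a}_{n+1}}}\cap
\bigcap_{i\in\mathcal{I}_n}S_i.
\end{equation*}
The first is the set used in \cite{SKTM}, and the second is its shifted
version. The following hypotheses are those of \cite[Assumption~1]{SKTM}.

\begin{assumption}\label{ass}\mbox{}
\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item\label{ass:one} For a given $n$, $\Omega_n\neq\emptyset$.
\item\label{ass:finite} For given $n_0\in\Natural$ and $N\geq1$,
  $V\coloneqq\bigcap_{n=n_0}^{n_0+N-1}\Omega_n\neq\emptyset$.
\item\label{ass:tail} Some point lies in $\Omega_n$ for all sufficiently
  large $n$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Properties of the APGT]\label{thm}\mbox{}
\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
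\item Under Assumption~\ref{ass}.\ref{ass:one}, and provided that
  $P_{\Omega_n}(\bm{a}_n)\in M_{J_{\bm{a}_{n+1}}}$,
  \begin{equation}\label{eq:part1}
  d(\bm{a}_{n+1},\Omega_n)\leq d(\bm{a}_n,\Omega_n).
  \end{equation}
\item Under Assumption~\ref{ass}.\ref{ass:finite}, and provided that
  $P_V(\bm{a}_{n_0})\in M_{J_{\bm{a}_{n_0+N}}}$,
  \begin{equation}\label{eq:part2}
  d^2(\bm{a}_{n_0+N},V)\leq d^2(\bm{a}_{n_0},V)
  -\frac{(\varepsilon')^2}{q}\sum_{n=n_0}^{n_0+N-1}\rho_n^2.
  \end{equation}
  In particular, the distance decreases strictly if one of these $\rho_n$
  is positive.
\item Under Assumption~\ref{ass}.\ref{ass:tail} alone,
  \begin{enumerate}
  \item $(\bm{a}_n)_{n\in\Natural}$ is bounded, and so has a cluster point;
  \item $\sum_n\rho_n^2<\infty$, and so $d(\bm{a}_n,S_n)\to0$;
  \item every cluster point lies in
    $\Fix(T)\coloneqq\{\bm{x}:T(\bm{x})=\bm{x}\}$, and this set equals
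    $\bigcup_{|J|=K}M_J$.
  \end{enumerate}
\end{enumerate}
The provisos in Parts 1 and 2 can be dropped after either of the following
changes:
\begin{enumerate}[label=(\roman*)]
\item each $\Omega_n$ is replaced by $\Omega_n^+$, in the hypotheses and
  conclusions of these parts;
\item the last thresholding is omitted, i.e., $\bm{b}_n$ and
  $\bm{b}_{n_0+N-1}$ replace $\bm{a}_{n+1}$ and $\bm{a}_{n_0+N}$ on the
  left of \eqref{eq:part1} and \eqref{eq:part2}, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in App.~\ref{app:proof}.
\end{proof}

The two provisos are the only hypotheses added to \cite[Thm.~1]{SKTM}. They
hold automatically when the last step leaves the leading indices unchanged,
i.e., when $J_{\bm{a}_{n+1}}=J_{\bm{a}_n}$ in Part 1 and
$J_{\bm{a}_{n_0+N}}=J_{\bm{a}_{n_0+N-1}}$ in Part 2.

The proof applies word for word to any nonempty closed convex sets $S_n$.
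It also allows $T$ to vary with $n$, as long as $K$ and $\delta(\cdot)$ do
not.

\section{A Numerical Counterexample}\label{sec:example}

The provisos cannot simply be deleted, even for noiseless data and an
exactly known sparsity level. Take $L=2$, $K=q=1$, $\varepsilon'=1$, and
\begin{equation*}
\bm{a}_*=(11,0),\quad\bm{u}_0=(1,2),\quad y_0=11,\quad\epsilon_0=0,
\quad\bm{a}_0=(1,0).
\end{equation*}
Here $S_0$ is the line $x_1+2x_2=11$, it is active, and
$J_{\bm{a}_0}=\{1\}$. Hence $\Omega_0=\{\bm{a}_*\}$, and
Assumptions~\ref{ass}.\ref{ass:one} and \ref{ass}.\ref{ass:finite} hold
with $n=n_0=0$ and $N=1$. Since $\mu_0=\mathcal{M}_0=1$,
\begin{equation*}
\bm{b}_0=P_{S_0}(\bm{a}_0)=(3,4),\qquad\rho_0^2=20,\qquad
d^2(\bm{a}_0,\Omega_0)=100.
\end{equation*}
Hard thresholding gives $\bm{a}_1=(0,4)$, and therefore
\begin{equation*}
d^2(\bm{a}_1,\Omega_0)=137>100.
\end{equation*}
Both \eqref{eq:part1} and \eqref{eq:part2} fail. In fact, \eqref{eq:part2}
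fails here for \textit{every} GT mapping: $\bm{a}_1=(s,4)$ with $|s|<3$, so
that $d^2(\bm{a}_1,\Omega_0)=(11-s)^2+16>80=100-20$.

The gap in \cite{SKTM} is the first inequality in item 1 of its App.~D.
There, $\norm{T(\bm{b}_n)-\bm{v}}\leq\norm{\bm{b}_n-\bm{v}}$ is used for
$\bm{v}\in M_{J_{\bm{a}_n}}$, although it was established only for
$\bm{v}\in M_{J_{\bm{b}_n}}$. Part 3 is unharmed, because its reference
point eventually lies in both subspaces.

\section{Conclusions}

The asymptotic guarantees of the APGT were derived, in their full
generality, from one telescoping sum that accounts for the energy removed
by thresholding. The finite-time guarantees of \cite{SKTM} can fail when
the leading indices change at the last step. Their corrected forms follow
from the same sum, with no loss in the constants.

\appendix

\section{Properties of the GT Mapping}\label{app:GT}

The equality $J_{T(\bm{x})}=J_{\bm{x}}$ and the description of $\Fix(T)$
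below also appear in \cite[Thm.~2]{SKTM}, whose demiclosedness proof
likewise rests on the uniform gap in \eqref{eq:strict}.

\begin{lemma}\label{lem}
Let $\bm{z}\coloneqq T(\bm{x})$ and
$\Delta(\bm{x})\coloneqq\sum_{l=1}^L(x_l^2-z_l^2)$, a sum of nonnegative
terms.
\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item\label{lem:energy} If $\bm{v}\in M_{J_{\bm{z}}}$, then
  $\norm{\bm{x}-\bm{v}}^2-\norm{\bm{z}-\bm{v}}^2=\Delta(\bm{x})$.
\item\label{lem:cost} If more than $K$ components of $\bm{z}$ have
  magnitude at least $\epsilon>0$, then
  $\Delta(\bm{x})\geq\epsilon\,\delta(\epsilon)$.
\item\label{lem:fix} $\bm{z}=\bm{x}$ if and only if $\bm{x}$ is $K$-sparse.
\end{enumerate}
\end{lemma}

\begin{proof}\mbox{}
\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item The components in $J_{\bm{x}}$ are unchanged and no other grows in
  magnitude, so they still rank first, ties included. Thus
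  $J_{\bm{z}}=J_{\bm{x}}$. Since $\bm{x}$ and $\bm{z}$ agree on this set,
  $\innprod{\bm{x}}{\bm{v}}=\innprod{\bm{z}}{\bm{v}}$. Now expand the two
  squares.
\item One of these components has an index $l\notin J_{\bm{x}}$. Then
  $|x_l|\geq|z_l|\geq\epsilon$, and \eqref{eq:strict} gives
  $\Delta(\bm{x})\geq(|x_l|+|z_l|)(|x_l|-|z_l|)
  \geq\epsilon\,\delta(\epsilon)$.
\item By Def.~\ref{def:GT}, the components that $T$ changes are exactly the
  nonzero ones outside $J_{\bm{x}}$.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

Put $c\coloneqq(\varepsilon')^2/q$. We first show that
\begin{equation}\label{eq:data}
\norm{\bm{a}_n-\bm{v}}^2-\norm{\bm{b}_n-\bm{v}}^2\geq c\rho_n^2,
\quad\forall\bm{v}\in\bigcap_{i\in\mathcal{I}_n}S_i.
\end{equation}
If $\mathcal{I}_n=\emptyset$, both sides vanish. Otherwise, averaging
\eqref{eq:obtuse} over the active hyperslabs gives
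$\innprod{\bm{g}_n}{\bm{v}-\bm{a}_n}\geq D_n$, and the choice of $\mu_n$
gives $\mu_n\norm{\bm{g}_n}^2\leq(2-\varepsilon')D_n$. The left side of
\eqref{eq:data} is therefore
\begin{equation*}
\mu_n\bigl(2\innprod{\bm{g}_n}{\bm{v}-\bm{a}_n}
-\mu_n\norm{\bm{g}_n}^2\bigr)\geq\mu_n\varepsilon'D_n.
\end{equation*}
Here $\mu_n\geq\varepsilon'$, because $\mathcal{M}_n\geq1$ by convexity of
$\norm{\cdot}^2$. Also $D_n\geq\rho_n^2/q$, because $D_n$ is the mean of at
most $q$ positive numbers, the largest being $\rho_n^2$. This proves
\eqref{eq:data}.

For $\bm{v}\in\Omega_n^+$, Lemma~\ref{lem}.\ref{lem:energy} gives
$\norm{\bm{b}_n-\bm{v}}^2-\norm{\bm{a}_{n+1}-\bm{v}}^2=\Delta(\bm{b}_n)$.
Add this to \eqref{eq:data} and sum over $n$. For any $m\geq n_0$, the
result is
\begin{equation}\label{eq:sum}
\norm{\bm{a}_m-\bm{v}}^2+\sum_{n=n_0}^{m-1}
\bigl(c\rho_n^2+\Delta(\bm{b}_n)\bigr)\leq\norm{\bm{a}_{n_0}-\bm{v}}^2,
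\quad\forall\bm{v}\in\bigcap_{n=n_0}^{m-1}\Omega_n^+.
\end{equation}

\begin{enumerate}[leftmargin=0pt,itemindent=20pt]
\item This part, with its variants, follows from the case $N=1$ of Part 2.

\item Let $m\coloneqq n_0+N$ and $\bm{v}\coloneqq P_V(\bm{a}_{n_0})$. For
  $n_0\leq n<m-1$ we have
  $\bm{v}\in\Omega_n\cap\Omega_{n+1}\subset\Omega_n^+$, and the proviso
  gives $\bm{v}\in\Omega_{m-1}^+$. So \eqref{eq:sum} applies. It yields
  \eqref{eq:part2}, since $d(\bm{a}_m,V)\leq\norm{\bm{a}_m-\bm{v}}$ and
  $d(\bm{a}_{n_0},V)=\norm{\bm{a}_{n_0}-\bm{v}}$.

  In variant (i), $\bm{v}$ lies in all of these $\Omega_n^+$ by definition.
  In variant (ii), use \eqref{eq:sum} with $m-1$ in place of $m$, followed
  by \eqref{eq:data} with $n=m-1$.

\item Choose $\bm{v}$ and $n_0$ such that $\bm{v}\in\Omega_n$ for all
  $n\geq n_0$. For these $n$ we have
  $\bm{v}\in\Omega_n\cap\Omega_{n+1}\subset\Omega_n^+$, so \eqref{eq:sum}
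  holds for every $m\geq n_0$. Hence $(\bm{a}_n)_{n\in\Natural}$ is
  bounded, $\sum_n\rho_n^2<\infty$, and $\Delta(\bm{b}_n)\to0$. As
  $d(\bm{a}_n,S_n)\leq\rho_n$, this proves (a) and (b).

  Suppose that a cluster point has more than $K$ nonzero components, and
  take $\epsilon>0$ smaller than all of their magnitudes. For infinitely
  many $n$, more than $K$ components of $\bm{a}_{n+1}=T(\bm{b}_n)$ then
  have magnitude at least $\epsilon$. By Lemma~\ref{lem}.\ref{lem:cost},
  $\Delta(\bm{b}_n)\geq\epsilon\,\delta(\epsilon)$ for these $n$, which
  contradicts $\Delta(\bm{b}_n)\to0$. So every cluster point is $K$-sparse,
  and Lemma~\ref{lem}.\ref{lem:fix} completes (c).\qed
\end{enumerate}

\end{document}
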